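# Feedback capacity and the ordering of the noise spectrum for stationary Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without feedback, the capacity of a stationary Gaussian channel depends only on the histogram of the noise spectrum. We ask what the histogram says about the feedback capacity, for spectra bounded above and away from zero. We first characterize the supremum of the feedback capacity over all spectra with a given histogram. It is obtained from the dual of the order-zero Li–Elia bound by replacing a linear multiplier with a superharmonic function. We next find the feedback capacity and the optimal filter of every two-level spectrum in closed parametric form, using theta functions. This capacity is the same wherever the two bands lie. For every histogram with more than two points in its support, the order of the frequencies matters at every power. Finally, we determine exactly when an ARMA(1) spectrum is a best ordering of its own histogram. An MA(1) spectrum always is. An AR(1) spectrum with a pole of modulus at least 1/2 never is, although it is monotone.

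## I. Introduction

The object of this paper is the additive channel
$$Y_i=U_i+W_i,\qquad i=1,2,\dots$$
where the noise is real, Gaussian and stationary, with power spectral density $S$.

**Assumption 1.** $S$ is even, measurable, bounded, and bounded away from zero.

The input $U_i$ is a function of the message and of $Y^{i-1}$, and its expected average power is at most $P>0$. The feedback capacity $C_{fb}(S,P)$ is the supremum of the rates achievable with vanishing error probability. Logarithms are natural, $z$ denotes the unit delay, and $\mathbb D$ is the open unit disc. An integral with no measure indicated is the average over the unit circle.

By [3, Theorem 3.2 and Appendix A], restated in [5, Section 1],
$$C_{fb}(S,P)=\max_{Q,N}\ \frac12\int\log\big(|1+Q|^2+N\big)\quad\text{s.t.}\quad\int S\,\big(|Q|^2+N\big)\le P.\tag{1}$$
Here $Q\in\mathcal H_2$ has real coefficients and $Q(0)=0$, while $N\ge0$ is even. The two integrals are the *rate* and the *power* of the pair $(Q,N)$.

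Li and Elia [1], [2] identified $Q$ as a Youla parameter. They obtained upper bounds $C_{fb}(h)$ by keeping only $h+1$ of its causality constraints. The first bound, $C_{fb}(0)$, keeps only $\int\operatorname{Re}Q=0$. It therefore depends only on the *histogram* $\nu$ of $S$, meaning the law of $S(\theta)$ for uniform $\theta$. The water-filling capacity, as a function of $P$, carries exactly the same information as $\nu$. The order of the frequencies is visible only to the remaining constraints.

This raises a question: **when does the order of the frequencies matter, and what is the best bound that ignores it?**

Call an even spectrum with histogram $\nu$ an *arrangement* of $\nu$. Let $\overline C(\nu,P)$ be the supremum of $C_{fb}(S,P)$ over all arrangements, and call an arrangement *best* if it attains this value. Under Assumption 1 we prove the following.

1. $\overline C(\nu,P)$ equals a minimum over superharmonic functions on the plane (Theorem 1).
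2. Two-level spectra have an explicit capacity, which does not depend on the arrangement (Theorem 2).
3. For every other nonwhite histogram, the capacity depends on the arrangement at every power (Theorem 3).
4. An ARMA(1) spectrum is best exactly when the group delay of its noise filter at the spectral peak is at most $1/(1+e^{-C_{fb}})$ (Theorem 4).

### A. Related Work

The relevant work comes from information theory and from function theory.

In information theory, the half-bit and factor-of-two bounds proved in [6] depend only on the histogram. Kim [3] derived (1), gave optimality conditions, and solved the ARMA(1) case. A gap in his removal of $N$ was found in [4]; it does not affect (1). Su, Xu and Han [5] proved that $N$ can be dropped from the supremum, and that the maximizer is unique for nonwhite noise. For rational spectra, the capacity is the value of a finite convex program [7] and is achieved by finite-order Schalkwijk–Kailath schemes [8], [9]. The interleaved AR(1) channel is solved explicitly in [5], [10]. To our knowledge, the published literature contains neither the capacity of a nonwhite piecewise constant spectrum nor a study of rearrangements.

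In function theory, we rely on Poletsky's disc formula [11], and our way of gluing filters adapts a device from [11], [12]. Duality with superharmonic functions is familiar in optimal Brownian stopping [13]. The two-level problem is related to the rooftop obstacle problems of [14]. The domains in Theorem 4 are circularly symmetric in the sense of [15]. The optimality test in Theorem 2 is Kim's, and the use of monotonicity in $u+1/u$ to verify it follows his ARMA(1) argument.

## II. Nyquist-Plane Interpretation of Feedback Capacity

Rate and power depend only on the joint law of $(S,Q,N)$ on the circle. When $S$ may be rearranged, causality therefore matters only through the law of the Nyquist plot $Q(e^{i\theta})$. This section gives one tool for constraining that law and one for constructing it.

### A. Superharmonic Multipliers

For $\lambda,s>0$, put $\kappa=2\lambda s$ and
$$\phi_s(w)=\log|1+w|-\lambda s|w|^2,$$
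$$\ell_s(w)=\max_{N\ge0}\Big\{\tfrac12\log\big(|1+w|^2+N\big)-\lambda s\big(|w|^2+N\big)\Big\}.$$
With $T=|1+w|^2+N$, the expression in braces is $\frac12\log T-\lambda sT+\lambda s(1+2\operatorname{Re}w)$. Its unique maximizer is $T=\max(|1+w|^2,1/\kappa)$.

Hence $\ell_s$ is concave and $C^1$. It is affine on the disc $\Delta_s=\{\kappa|1+w|^2<1\}$ and equals $\phi_s$ elsewhere. Writing $\partial=\partial/\partial w$, we have
$$-2\partial\ell_s(w)=\kappa\bar w-(1+\bar w)/T.\tag{2}$$

For $V$ superharmonic on $\mathbb C$, define
$$V^\sharp(s)=\sup_w\{\phi_s(w)-V(w)\},\qquad D(\lambda,V)=\lambda P+V(0)+\int V^\sharp\,d\nu .$$
The function $V^\sharp$ is nonincreasing and lower semicontinuous. The choice $V=-\eta_0\operatorname{Re}w$ gives the Lagrangian dual of $C_{fb}(0)$.

**Lemma 1.** $\overline C(\nu,P)\le D(\lambda,V)$ for every $\lambda>0$ and every superharmonic $V$.

*Proof.* Assume $D<\infty$. The minimum principle on $\Delta_s$ gives
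$$\ell_s\le V+V^\sharp(s).\tag{3}$$
In particular, $V\ge-\mathrm{const}\cdot(1+|w|^2)$.

Let $\omega_z$ be harmonic measure on the circle from $z\in\mathbb D$. For any $Q\in\mathcal H_2$, apply superharmonicity on smaller circles and then Fatou's lemma. This gives
$$\int V(Q)\,d\omega_z\le V(Q(z)).\tag{4}$$
So every feasible pair for any arrangement satisfies
$$\text{rate}-\lambda P\ \le\ \int\ell_S(Q)\ \le\ \int V(Q)+\int V^\sharp d\nu\ \le\ V(0)+\int V^\sharp d\nu.\tag{5}$$
∎

### B. Gluing Filters

Let $f_1,f_2$ be polynomials vanishing at $0$, and split the circle into sets $A_1,A_2$. Let $g_i$ be the outer function with $g_i(0)>0$ whose modulus is $1$ on $A_i$ and $\varepsilon$ elsewhere. Put
$$\zeta_i=z^ng_i,\qquad Q=f_1(\zeta_1)+f_2(\zeta_2).\tag{6}$$

Then $Q$ is bounded and $Q(0)=0$. On $A_i$ we have $|\zeta_i|=1$ and $Q=f_i(\zeta_i)+O(\varepsilon)$, uniformly in $n$. By the Riemann–Lebesgue lemma, $\int_{A_i}\zeta_i^k\to0$ as $n\to\infty$ for each $k\ne0$. Thus the law of $\zeta_i$ on $A_i$ tends to the uniform law.

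The filter $Q$ has real coefficients in two cases:

1. the $f_i$ have real coefficients and the $A_i$ are symmetric under conjugation;
2. the $A_i$ are the upper and lower half circles, and $f_2(z)=\overline{f_1(\bar z)}$.

## III. Upper Bounds from the Histogram

We first show that Lemma 1 is tight, and then describe the spectra that attain it.

### A. The Tight Bound

**Theorem 1** (*main result*). Let $\nu$ be a probability measure with compact support in $(0,\infty)$, and let $P>0$. Then
$$\overline C(\nu,P)=\min_{\lambda>0,\ V\text{ superharmonic on }\mathbb C}D(\lambda,V).$$
The minimum is attained with $V(\bar w)=V(w)$.

*Proof.* By Lemma 1, it suffices to find $(\lambda,V)$ with $D\le\overline C$. Averaging $V(w)$ with $V(\bar w)$ does not increase $D$.

*Step 1: convexity.* Suppose first that $\nu$ has positive masses $p=(p_j)$ at finitely many levels $s_j$. Consider the triples $(p',P',R')$ for which some even spectrum with masses $p'$ at these levels admits a pair of power at most $P'$ and rate at least $R'$. Let $\mathcal T$ be the closure of this set.

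By adding a small constant to $N$ and approximating, we can generate $\mathcal T$ using polynomial $Q$, step functions $S$, and positive step functions $N$. Given two such systems $(S_i,Q_i,N_i)$, glue the $Q_i$ by (6) on symmetric sets $A_i$. Set $S=S_i(\zeta_i)$ and $N=N_i(\zeta_i)$ on $A_i$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $\mathcal T$ is convex.

Therefore $\Lambda(p',P')=\sup\{R':(p',P',R')\in\mathcal T\}$ is concave. Taking $Q=0$ and $N$ constant for the lower bound, and using Jensen's inequality for the upper bound, we get
$$\tfrac12\log(1+P'/\max s_j)\le\Lambda(p',P')\le\tfrac12\log(1+P'/\min s_j).\tag{7}$$

Moreover $\Lambda(p,P)=\overline C(\nu,P)$, because both errors introduced by the closure can be removed:

- A vanishing error in the masses is corrected by changing $S$ on a symmetric set of vanishing measure. By Markov's inequality, the set can be chosen where $|Q|^2+N$ is uniformly bounded.
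- A vanishing excess of power is removed by passing to $(tQ,\ tN+t(1-t)|Q|^2)$ with $t<1$. This multiplies the power by $t$ and replaces $T$ by $tT+1-t\ge T^t$.

*Step 2: the multiplier.* Take a supergradient of $\Lambda$ at $(p,P)$:
$$\Lambda(p',P')-\lambda P'+c\cdot p'\le M:=\overline C(\nu,P)-\lambda P+c\cdot p .$$
By (7), $\lambda>0$.

Put $\Phi=\max_j(\ell_{s_j}+c_j)$. Choosing $S$ and $N$ pointwise gives $\int\Phi(Q)\le M$ for every bounded $Q$ with real coefficients and $Q(0)=0$. Since $\Phi(\bar w)=\Phi(w)$, the second case of (6) extends this bound to complex polynomials vanishing at $0$.

Poletsky's theorem [11] states that, for $\Phi$ continuous and bounded above,
$$V(w)=\sup\Big\{\int\Phi(f):\ f\text{ a polynomial},\ f(0)=w\Big\}$$
is a superharmonic majorant of $\Phi$. Here $V(0)\le M$ and $V^\sharp(s_j)\le-c_j$, so $D(\lambda,V)\le\overline C(\nu,P)$.

*Step 3: general histograms.* Let $\nu_n$ be the law of $s^{(n)}=\lceil ns\rceil/n$ under $\nu$. Every arrangement of $\nu_n$ dominates an arrangement of $\nu$. Hence $\overline C(\nu_n,P)\le\overline C:=\overline C(\nu,P)$.

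Take minimizers $(\lambda_n,V_n)$ for $\nu_n$, and add constants so that $V_n(0)=0$. Then $V_n^\sharp\ge0$, so $\lambda_n\le\overline C/P$. Let $s_*=1+\max\operatorname{supp}\nu$. Lemma 1 at power $P'$ gives
$$\tfrac12\log(1+P'/s_*)\le\overline C+\lambda_n(P'-P).$$
Taking $P'$ large shows that $\lambda_n$ is bounded away from $0$.

Also $V_n^\sharp(s_*)\le\overline C$, so by (3) the $V_n$ are locally uniformly bounded below. A sequence of superharmonic functions that is locally uniformly bounded below and vanishes at $0$ has a subsequence converging in $L^1_{\rm loc}$ to a superharmonic $V$ with $V(0)\le0$ [16, Theorem 4.1.9]. We may assume that the convergence holds almost everywhere and that $\lambda_n\to\lambda>0$.

For each $s$, we then have
$$\phi_s(w)-V(w)\le\liminf_n V_n^\sharp(s^{(n)})$$
for almost every $w$. Averaging over small discs extends this to every $w$. Fatou's lemma gives $D(\lambda,V)\le\overline C$. ∎

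### B. Spectra That Attain the Bound

Fix a symmetric minimizer $(\lambda,V)$. For a spectrum $S$ and a pair $(Q,N)$, write
$$F=1+Q,\quad T=|F|^2+N,\quad\kappa=2\lambda S,\quad\psi=\kappa\bar Q-\bar F/T,\quad\Omega=Q(\mathbb D).$$

**Lemma 2.** Let $S$ be a nonconstant best arrangement, and let $(Q,N)$ be optimal in (1). Then:

a) $\psi\in\mathcal H_2$ and $Q\not\equiv0$.

b) Either $N=0$ a.e., or $\psi$ is constant and there is $s_0$ such that $N=0$ and $Q$ is real a.e. on $\{S\ne s_0\}$.

If $N=0$ a.e., then in addition:

c) Almost every boundary value of $Q$ that lies in $\Omega$ is real.

d) Almost every $(S,Q)$ lies in a closed set $\mathcal K\subset(0,\infty)\times\mathbb C$ with the following property. If $(s,w),(s',w')\in\mathcal K$ and $s<s'$, then $|w|>|w'|$ or $w=w'=0$.

*Proof.* Equality holds throughout (5). Hence, almost everywhere,
$$T=\max(|F|^2,1/\kappa),\qquad\ell_S(Q)=V(Q)+V^\sharp(S).$$

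a) The last two inequalities in (5) also hold for complex filters. So $Q$ maximizes $\int\ell_S(\cdot)$ among all $\mathcal H_2$ functions vanishing at $0$. Differentiate along $Q+tz^k$ with $t\in\mathbb C$. By (2), $\int\psi z^k=0$ for $k\ge1$, so $\psi\in\mathcal H_2$.

If $Q\equiv0$, then $\psi=-\min(1,\kappa)$ is real and hence constant. Since $S$ is not constant, this forces $\kappa\ge1$ and $N=0$. The rate would then be zero, which is impossible.

b) Where $N>0$, the value of $Q$ lies in $\Delta_s$, with $s=S(\theta)$. The function $V+V^\sharp(s)-\ell_s$ is nonnegative and superharmonic on $\Delta_s$ and vanishes at a point. So it vanishes on all of $\Delta_s$, and $2\partial V(-1)=2\lambda s$. This is possible for only one value $s=s_0$.

On $\{N>0\}$ we have $\psi=-2\lambda s_0$. If that set has positive measure, $\psi$ is constant. In that case $\bar F(\kappa-1/T)=2\lambda(S-s_0)$, so $F$ is real where $S\ne s_0$.

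c) The difference of the two sides of (4) is nonnegative, superharmonic in $z$, and zero at $z=0$. It therefore vanishes identically. So $V\circ Q$ is harmonic, and $V$ is harmonic on $\Omega$. By (3) and (4),
$$V(Q(z)+t)\ge\int\big[\ell_S(Q+t)-V^\sharp(S)\big]\,d\omega_z\qquad(t\in\mathbb C),$$
with equality at $t=0$. Comparing gradients gives
$$\psi(z)=-2\partial V(Q(z)),\qquad z\in\mathbb D.\tag{8}$$
By the symmetry of $V$, $\psi(z)$ is real whenever $Q(z)$ is real.

Let $\Pi=Q(\psi+1/F)$. Its boundary values are $\kappa|Q|^2>0$ and $\Pi(0)=0$, so $\Pi$ is not constant. Also
$$\operatorname{Im}\Pi=\operatorname{Im}(Q\psi)+\frac{\operatorname{Im}Q}{|F|^2}.$$
Define $v=\max(0,-\operatorname{Im}\Pi)$ where $\operatorname{Im}Q>0$, and $v=0$ elsewhere in $\mathbb D$. Then $0\le v\le|\operatorname{Im}(Q\psi)|$, and this upper bound vanishes where $Q$ is real. Thus $v$ is continuous and subharmonic.

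The radial limits of $v$ vanish a.e., and $v\le|Q\psi|$ with $Q\psi\in\mathcal H_1$. Hence $v\equiv0$. By the open mapping theorem, $\operatorname{Im}\Pi>0$ wherever $\operatorname{Im}Q>0$. The same argument applies with both signs reversed.

Now suppose that a boundary value $w$ of $Q$, taken at level $s$, equals $Q(z)$ for some $z\in\mathbb D$. Outside a null set of frequencies, $V-\phi_s$ has a minimum at $w$. By (8), $\Pi(z)=2\lambda s|w|^2$, which is real. So $w$ is real.

d) Let $\mathcal K$ be the zero set of $V(w)+V^\sharp(s)-\phi_s(w)$. This function is nonnegative and lower semicontinuous, so $\mathcal K$ is closed. For two points as in the statement, the definition of $V^\sharp$ gives
$$\lambda(s'-s)|w'|^2\le V^\sharp(s)-V^\sharp(s')\le\lambda(s'-s)|w|^2 .$$

If $|w|=|w'|$, then $(s',w)\in\mathcal K$ as well. In that case both $\phi_s-V^\sharp(s)$ and $\phi_{s'}-V^\sharp(s')$ touch $V$ from below at $w$. Their gradients must agree, since otherwise the mean of $V$ over a small circle would exceed $V(w)$. This forces $w=0$. ∎

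## IV. Capacity of Two-Level Spectra

Let $0<s_1<s_2$, $0<p<1$ and $\rho=s_1/s_2$. For a parameter $x\in(\rho,1)$, put $q=(\rho x)^{1/p}$ and
$$\Theta(y)=\prod_{k\ge0}(1-q^ky)(1-q^{k+1}/y),\qquad L(y)=-\frac{y\,\Theta'(y)}{\Theta(y)},$$
$$\gamma=\frac{x\,\Theta(\rho)\,\Theta(\rho/x)}{\rho\,\Theta(x)\prod_{k\ge1}(1-q^k)^2}.$$

**Theorem 2.** Let $S$ equal $s_2$ on any symmetric measurable set of normalized measure $p$, and $s_1$ elsewhere. At the power
$$P(x)=s_1\gamma\,\big[1-p+L(\rho)+L(x)\big],\tag{9}$$
the feedback capacity is
$$C_{fb}=\log\frac{\Theta(\rho)}{\Theta(x)}+\frac{1-p}2\log\frac x\rho.\tag{10}$$
As $x$ ranges over $(\rho,1)$, $P(x)$ takes every positive value. The capacity is achieved by $N=0$ and the filter (14) below.

*Proof. Step 1: a map of an annulus.* Put $u_0=\sqrt{\rho x}=q^{p/2}$ and $a=\sqrt{\rho/x}$. Then $\sqrt q<u_0<a<1$ and $q<\rho$. Let $\mathcal A=\{\sqrt q\le|u|\le1\}$ and
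$$f(u)=\frac{x\,\Theta(a^2)}{\Theta(x)}\cdot\frac{\Theta(u/u_0)}{\Theta(au)}.$$
The identities $\Theta(qy)=\Theta(1/y)=-\Theta(y)/y$ give
$$f(u_0)=0,\qquad f(a)=-1,\qquad f(qu)=\rho f(u).$$

Kronecker's identity [17] states that, for $q<y<1$,
$$\sum_{k\in\mathbb Z}\frac{y^k}{1-vq^k}=\frac{\Theta(vy)}{\Theta(v)\Theta(y)}\prod_{k\ge1}(1-q^k)^2 .$$
With $v=au$ and $y=q/\rho$, it yields
$$f(u)=-\gamma\sum_{k\in\mathbb Z}\rho^{-k}\frac u{t_k-u},\qquad t_k=q^{-k}/a.\tag{11}$$

No pole $t_k$ lies in $\mathcal A$, and $\gamma>0$. By (11), $f$ is nonreal off the real axis and positive on the negative axis. It has negative derivative between its poles. Hence the simple zero $a$ is the only zero of $1+f$ in $\mathcal A$.

Assign the level $s=s_1$ to the circle $|u|=1$, and $s=s_2$ to $|u|=\sqrt q$. On both circles,
$$s\,\overline{f(u)}=s_1f(1/u).\tag{12}$$
The only pole of $f(1/u)$ in $\mathcal A$ is at $a$, with residue $-\gamma a$. Define $\lambda$ by $2\lambda s_1\gamma a|f'(a)|=1$. Then
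$$\chi(u)=2\lambda s_1f(1/u)-\frac1{1+f(u)}$$
is holomorphic on $\mathcal A$.

*Step 2: the water-level inequality.* We claim that
$$2\lambda s\,|1+f|^2>1\quad\text{on both boundary circles}.\tag{13}$$
For $j\in\{0,1\}$, let $G_j=(1+f(u))(1+f(q^j/u))$. It equals $|1+f|^2$ on $|u|=q^{j/2}$. It is invariant under $u\mapsto q^j/u$, so it is a meromorphic function of $y=u+q^j/u$.

Its poles are among the points $y_k=t_k+q^j/t_k$. Since $f(q^j/t_k)=-\rho^{j+k}$, they are at most simple, with residues
$$m_k=\gamma\rho^{-k}t_k\,(1-\rho^{j+k})\,(1-a^2q^{j+2k}).$$
Here $m_{-j}=0$. For $k\ne-j$ the last two factors have the same sign, so $m_k>0$.

On the ellipse that is the image of $|u|=q^{-n}$, we have $G_j=O(\rho^{-n})=o(|y|)$. Cauchy's formula on these ellipses gives
$$\frac{dG_j}{dy}=-\sum_k\frac{m_k}{(y-y_k)^2},$$
which is negative at real $y$ away from the poles.

The circle $|u|=q^{j/2}$ corresponds to the segment $[-2q^{j/2},2q^{j/2}]$. The point $u=a$ corresponds to a larger real value of $y$. The only $t_k$ between $a$ and $q^j/a$ is the endpoint $t_{-j}$, so no pole intervenes. On the circle, therefore,
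$$G_j>G_j\big|_{u=a}=\rho^j\gamma a|f'(a)|=\frac1{2\lambda s_{j+1}}.$$
This proves (13).

*Step 3: optimality.* Let $B$ be the outer function with $B(0)>0$ whose modulus is $1$ on $\{S=s_1\}$ and $\sqrt q$ on $\{S=s_2\}$. It has real coefficients, maps $\mathbb D$ into $\mathcal A$, and satisfies $B(0)=u_0$. Define
$$Q=f\circ B.\tag{14}$$

Then $Q$ is bounded and $Q(0)=0$. By (13), $\ell_S(Q)=\phi_S(Q)$. By (2) and (12), $-2\partial\ell_S(Q)=\chi(B)\in\mathcal H_\infty$. For any competing filter $Q'$, concavity gives
$$\int\ell_S(Q')\le\int\ell_S(Q)-\operatorname{Re}\int\chi(B)(Q'-Q)=\int\phi_S(Q).$$
So $(Q,0)$ maximizes rate minus $\lambda$ times power. It is therefore optimal at its own power.

*Step 4: evaluation.* Every $h$ harmonic near $\mathcal A$ satisfies $\int h(B)=h(u_0)$. For $b\in(\sqrt q,1)$, let
$$g(u,b)=\log\left|\frac{\Theta(ub)}{b\,\Theta(u/b)}\right|+\frac{2\log b\,\log|u|}{\log q}.$$
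By the identities for $\Theta$, this function vanishes on $\partial\mathcal A$. Its only singularity in $\mathcal A$ is $-\log|u-b|$.

Hence $\log|1+f|+g(\cdot,a)$ is harmonic, and the rate is $g(u_0,a)$. This is (10).

Similarly, the singularities at $a$ cancel in
$$s_1\operatorname{Re}\big[f(u)f(1/u)\big]-s_1\gamma\,a\,\frac{\partial g}{\partial b}(u,a).$$
By (12), this harmonic function has boundary values $s|f|^2$. Its value at $u_0$ is therefore the power, and this is (9).

Finally, $P(x)$ is continuous. It tends to $0$ as $x\downarrow\rho$, because $\Theta(\rho/x)\to0$. It tends to $\infty$ as $x\uparrow1$, because $\Theta(x)\to0$ and $L(x)\to+\infty$. ∎

## V. Spectra with More Than Two Levels

### A. The Order Always Matters

**Theorem 3.** Let $\nu$ have compact support in $(0,\infty)$ containing at least three points. Then there is an arrangement $S$ with $C_{fb}(S,P)<\overline C(\nu,P)$ for every $P>0$.

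*Proof.* Choose disjoint compact intervals $I_1<I_2<I_3$ in $(0,\infty)$, each of positive $\nu$-mass. Choose short disjoint open arcs $J_1,J_2,J_3$ in the upper half circle, with $J_1$ and $J_3$ sharing an endpoint $\xi$.

Let $S$ take values in $I_i$ on $J_i$, as follows. If $\nu$ restricted to $I_i$ is a point mass, then $S$ is constant on $J_i$. Otherwise, choose two disjoint closed subintervals of $I_i$ of positive mass, and let the two halves of $J_i$ carry the corresponding conditional laws. Extend $S$ evenly, and place the remaining mass of $\nu$ symmetrically on the rest of the circle.

Suppose that $S$ is best at some power, and use the notation of Lemma 2.

*Step 1: on no arc $J_i$ is $Q$ real with $N=0$ almost everywhere.* Otherwise $\psi=\kappa Q-1/F$ is also real on $J_i$. Both $Q$ and $\psi$ then extend analytically across $J_i$ by reflection. So the bounded function $\kappa=(\psi+1/F)/Q$ agrees a.e. on $J_i$ with a continuous function. By construction it must be a constant $\kappa_i$.

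It follows that $\psi+1/F=\kappa_iQ$ throughout $\mathbb D$. If $\psi$ is constant, then so is $Q$, contrary to Lemma 2(a). If not, then $N=0$ a.e., and $\kappa\bar Q=\kappa_iQ$ on the whole circle. This makes $S$ constant, which is false.

Any level $s_0$ misses some $I_i$. Step 1 and Lemma 2(b) therefore give $N=0$ a.e.

*Step 2: an omitted set.* By Step 1 and Lemma 2(c), $Q\notin\Omega$ on a subset of $J_2$ of positive measure. By Lusin's theorem, we may take this subset to be compact, with $Q$ continuous and nonzero and $(S,Q)\in\mathcal K$ on it. Its image $E$ under $Q$ is compact and disjoint from $\Omega$.

The Nevanlinna–Frostman theorem [18] states that a nonconstant $\mathcal H_2$ function cannot have boundary values in a compact set of logarithmic capacity zero on a set of positive measure. So $E$ has positive capacity. Put
$$R_1=\min\{|w|:(s,w)\in\mathcal K,\ s\in I_1\},\qquad R_3=\max\{|w|:(s,w)\in\mathcal K,\ s\in I_3\}.$$
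By Lemma 2(d), both values are attained, and $E$ lies in the annulus $A=\{R_3<|w|<R_1\}$. Also $R_3>0$, because $Q\not\equiv0$.

*Step 3: the junction.* Let $v$ be the capacitary potential of $E$ in $A$. It is positive, superharmonic and at most $1$. It is harmonic off $E$ and tends to zero on $\partial A$. Extended by zero, it is subharmonic on $\mathbb C\setminus E$.

Thus $v\circ Q$ is bounded and subharmonic in $\mathbb D$, with radial limit $0$ a.e. on $J_1\cup J_3$. Hence $v(Q(z))\to0$ as $z\to\xi$.

Fix $R\in(R_3,R_1)$. On each connected set $\mathbb D\cap\{|z-\xi|<\varepsilon\}$, the function $|Q|$ takes values above and below $R$, so it takes the value $R$. But $v$ has a positive minimum on $|w|=R$. This is a contradiction. ∎

Theorems 2 and 3 together give the following.

**Corollary 1.** Under Assumption 1, and at any fixed $P>0$, the histogram determines the feedback capacity if and only if its support has at most two points.

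### B. When ARMA(1) Noise Is Best

One might expect a sorted spectrum to be the best arrangement. To test this, let
$$H(z)=\frac{1+\alpha z}{1+\beta z},\qquad-1<\beta<\alpha<1 .$$
Then $S=|H|^2$ is strictly decreasing on $[0,\pi]$. The case $\alpha<\beta$ reduces to this one by $z\mapsto-z$.

Kim's ARMA(1) formula [3] states that $C_{fb}=-\log r$, where $r\in(0,1)$ solves $Pr^2=(1-r^2)H(-r)^2$.

**Theorem 4.** This spectrum is a best arrangement of its histogram at power $P$ if and only if
$$\frac{\alpha-\beta}{(1+\alpha)(1+\beta)}\le\frac1{1+r}.\tag{15}$$

*Proof.* Put $b=(1-r^2)H(-r)/r$, $X=bz/(1+rz)$ and $Q=X/H$. The pair $(Q,0)$ has power $P$, and $Q(-r)=-1$. By Jensen's formula its rate is at least $-\log r$, so it is optimal. We have
$$\frac{zQ'}Q=\frac1{1+rz}-\tau(z),\qquad\tau(z)=\frac{zH'}H=\frac{(\alpha-\beta)z}{(1+\alpha z)(1+\beta z)}.$$
Hence (15) says that $Q'(1)\ge0$. In all cases $Q'(-1)>0$.

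*Necessity.* If $Q'(1)<0$, then $Q$ takes the value $Q(1)>0$ somewhere in $(0,1)$. So $Q(e^{i\theta})$ lies in the open set $Q(\mathbb D)$ for all small $\theta$. If $S$ were best, Lemma 2(c) would make $Q$ real on an arc. Being rational, $Q$ would be real on the whole circle and hence constant, which is false.

*Sufficiency.* Assume (15). We construct a multiplier $V$ for which Lemma 1 is tight.

*Step 1: the domain.* On $[0,\pi]$, both $|X|$ and $|Q|$ increase strictly. The latter runs from $R_0=Q(1)$ to $R_1=-Q(-1)$.

Up to a positive factor, $\operatorname{Im}Q/\sin\theta$ is affine in $\cos\theta$, and its endpoint values are $Q'(\pm1)$. So $\operatorname{Im}Q>0$ on $(0,\pi)$. Thus $Q$ is injective on the circle and maps $\mathbb D$ conformally onto a Jordan domain $\Omega$. This domain contains $\{|w|<R_0\}$, and it meets each circle of radius $R\in(R_0,R_1)$ in an arc centered on the negative axis.

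*Step 2: the multiplier.* Let
$$\Pi(z)=2\lambda X(z)X(1/z)=\frac{2\lambda b^2z}{(1+rz)(z+r)}.$$
Both $\Pi$ and $Q/(1+Q)$ have negative residue at $-r$, and we choose $\lambda>0$ to make these residues equal. With $w=Q(z)$, the function $\Pi(z)/w-1/(1+w)$ is then holomorphic in $\Omega$. So it equals $-2\partial V$ for a harmonic function $V$ on $\Omega$.

Put $Z=V-\log|1+w|$. In polar coordinates $w=Re^{i\varphi}$,
$$R\,\partial_RZ=-\operatorname{Re}\Pi,\qquad\partial_\varphi Z=\operatorname{Im}\Pi.\tag{16}$$

Define a continuous nonincreasing function $\sigma$ by $\sigma(|Q(e^{i\theta})|)=S(\theta)$, constant below $R_0$ and above $R_1$. Let $\Gamma(R)=2\lambda\int_0^R\sigma(t)\,t\,dt$.

On $\partial\Omega$ we have $\Pi=2\lambda|X|^2=R\,\Gamma'(R)$. By (16), the gradient of $Z+\Gamma$ vanishes there. Normalize $V$ so that $Z+\Gamma=0$ on $\partial\Omega$, and extend it by setting $Z=-\Gamma$ outside $\Omega$.

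For $R\ge R_0$ the function $R\,\Gamma'(R)$ increases, so $V$ is superharmonic outside $\overline\Omega$. The function $V$ and its gradient match across the piecewise smooth curve $\partial\Omega$. By Green's formula, $V$ is superharmonic on $\mathbb C$.

*Step 3: $Z+\Gamma\ge0$ in $\Omega$.* We have $\operatorname{Im}\Pi>0$ on the upper half disc. By (16), $Z$ increases with $|\varphi|$ inside $\Omega$. This proves the claim for $R\ge R_0$, and it reduces the remaining case to the segment $(0,R_0)$.

On that segment $0<z<1$, and
$$R\,\partial_R(Z+\Gamma)=2\lambda R^2\,[m(1)-m(z)],\qquad m(z)=\frac{H(z)^2(1+rz)}{z(z+r)}.$$
Put $k=4z/(1+z)^2\le1$. We use two elementary bounds:

- $(1+t)/(1+tz)\le2/(1+z)$ for $|t|<1$, which with (15) gives $\tau(z)\le k\,\tau(1)\le k/(1+r)$;
- $4(1+rz)(z+r)\le(1+r)^2(1+z)^2$, by the arithmetic–geometric mean inequality.

Together they give
$$\frac{zm'}m=2\tau(z)-1-\frac{(1-r^2)z}{(1+rz)(z+r)}\le\frac{2k}{1+r}-1-\frac{(1-r)k}{1+r}=k-1\le0 .$$
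So $m(z)\ge m(1)$. Hence $Z+\Gamma$ is nonincreasing along the segment, and it reaches $0$ at $R_0$. This proves the claim.

*Step 4: tightness.* For $s=S(\theta)$ and every $w$,
$$\phi_s(w)-V(w)\le\Gamma(|w|)-\lambda s|w|^2 .$$
Since $\sigma$ is nonincreasing, the right side is largest at $|w|=|Q(e^{i\theta})|$. Equality holds at $w=Q(e^{i\theta})$. Therefore $V^\sharp(S)=\phi_S(Q)-V(Q)$.

As $\int V(Q)=V(0)$, we obtain $D(\lambda,V)=\int\log|1+Q|=C_{fb}(S,P)$. Lemma 1 completes the proof. ∎

## VI. Examples

**Example 1.** Let the noise level be $10$ on half of the frequencies and $1$ on the other half. Table I evaluates (9) and (10). For comparison, the order-zero bound here is $\frac14\log(10t^4-9t^3)$, where $t$ is the larger root of $20t^2-27t+7=2P$.

*Table I. Rates in bits per channel use.*

| $x$ | $P$ | without feedback | feedback capacity | bound $C_{fb}(0)$ |
|---|---|---|---|---|
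| 0.2 | 0.960 | 0.3865 | 0.4171 | 0.4174 |
| 0.5 | 11.08 | 1.1953 | 1.4006 | 1.4049 |
| 0.8 | 130.1 | 2.7111 | 2.8421 | 2.8488 |

If the quiet band is $|\theta|<\pi/2$, then $\log B=(\frac14-\frac1\pi\arctan z)\log q$. The zeros of $1+Q$ in $\mathbb D$ are
$$z_n=\tan\Big(\frac\pi4-\frac{\pi(\log a+2\pi in)}{\log q}\Big),\qquad n\in\mathbb Z.$$
So the controller $\mathbb K=-Q/(1+Q)$ of [1] has infinitely many unstable poles $1/z_n$, which accumulate at the band edges. For $x=0.5$, the real pole is $2.629$ and the first complex pair has modulus $1.002$. These three poles account for the capacity to four decimals.

**Example 2.** Every MA(1) spectrum satisfies (15), since $\alpha/(1+\alpha)<1/2$. For $H=1+0.1z$ and $P=10$, the value reported in [1] is $1.7688$ bits. This is therefore the largest feedback capacity among all channels under Assumption 1 with the same water-filling curve.

**Example 3.** For AR(1) noise, $H=1/(1-dz)$ with $0<d<1$, condition (15) reads $d\le1/(2+r)$. The sorted spectrum is best at all powers if $d\le1/3$, and at no power if $d\ge1/2$. For $d=0.4$ it is best exactly when $P\ge25/12$, that is, when its capacity is at least one bit.

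## VII. Conclusion

This paper examined how the feedback capacity depends on the order of the frequencies, for spectra bounded above and away from zero. Superharmonic multipliers give the tight upper bound in terms of the histogram. Two-level spectra have an explicit capacity, and they are the only nonwhite spectra for which the histogram determines it. For ARMA(1) noise, an explicit threshold decides whether the sorted spectrum is best. We have not determined whether a best arrangement always exists, or how small the capacity can be for a given histogram.
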